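\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\wa}[1]{\norm{#1}_{\mathrm{W}}}
\newcommand{\was}[1]{\norm{#1}_{\mathrm{W},s}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Weak average Lipschitz functions are Fourier multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Elperin and Kontorovich showed that the weak average Lipschitz class is strictly larger than the class of functions of bounded variation. We prove that its bounded members are nevertheless Fourier multipliers of weak type $(1,1)$, and that they act on $L^p(w)$ for every Muckenhoupt weight. This is one case of a theorem, valid in every dimension and for every order of smoothness, that replaces Mikhlin's pointwise condition by a bound on the distribution of the local slope. No singular set has to be specified. The hypothesis is necessary in a precise sense, and the range of exponents is optimal. In particular, a symbol of bounded quadratic variation can fail to be of weak type $(1,1)$.
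\end{abstract}

\section{Introduction}

A bounded measurable function $m:\R^d\to\CC$ is an {\em $L^p$ multiplier} if the operator $T_mf=(m\hat f)^\vee$ is bounded on $L^p$. It is of {\em weak type $(p,p)$} if $T_m$ maps $L^p$ to $L^{p,\infty}$. On the line, two classical conditions make $m$ an $L^p$ multiplier for all $1<p<\infty$: bounded variation \cite{Ste}, and Mikhlin's condition $|m'(\xi)|\le C/|\xi|$ \cite{Mik}. Neither implies the other, as $\one_{[1,2]}$ and $\sin\log|\xi|$ show. The natural compromise $m'\in L^{1,\infty}$ is not sufficient for any $p\ne2$, even when $m$ is smooth (see the remarks at the end of the paper).

A condition that does work comes from learning theory. Ashlagi, Gottlieb and Kontorovich \cite{AGK} measure smoothness by averaging the {\em local slope}. With Lebesgue measure on $\R$ in place of their probability measure, the local slope and its {\em weak average} are
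\[
\Lambda_m(\xi)=\sup_{\eta\ne\xi}\frac{|m(\xi)-m(\eta)|}{|\xi-\eta|},
\qquad
\wa{m}=\sup_{t>0}\,t\,|\{\Lambda_m\ge t\}|.
\]
Elperin and Kontorovich \cite{EK} proved that on $[0,1]$ the variation satisfies $\frac12\wa{m}\le V(m)\le\int\Lambda_m$. They also showed that a ball of the weak class, unlike a ball of BV, has infinite fat-shattering dimension. Their witness is a zigzag over the points $2^{-n}$, and our starting point is that this zigzag obeys Mikhlin's bound. Indeed, every Mikhlin symbol has $\Lambda_m(\xi)\le C/|\xi|$, so the weak class contains both classical families. Our main result is that all of its bounded members are multipliers:

\begin{theorem}\label{thm:line}
Let $m:\R\to\CC$ satisfy $|m|\le1$ and $\wa{m}\le L$, where $L\ge1$. Then $\norm{T_m}_{L^1\to L^{1,\infty}}\lesssim\sqrt L$, and $T_m$ is bounded on $L^p(w)$ for all $1<p<\infty$ and all Muckenhoupt weights $w\in A_p$.
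\end{theorem}

Up to normalization, this applies to every weak average Lipschitz function on $[0,1]$, extended by zero. Such a function is bounded, and the extension adds at most $\sup|m|/\dist(\xi,\{0,1\})$ to its slope.

The same principle holds in $\R^d$ and for any order $s>0$. Let $\Lambda^s_m(\xi)$ be the infimum of all $A$ for which some polynomial $P$ of degree less than $s$ satisfies
\[
|m(\eta)-P(\eta)|\le A|\eta-\xi|^s\qquad\text{for all }\eta\in\R^d.
\]
For $s\le1$, this is the H\"older slope of \cite{HKK}. We put
\[
\was{m}=\sup_{t>0}\,t\,|\{\Lambda^s_m\ge t\}|^{s/d},
\qquad
\theta_p=\Big|\frac1p-\frac12\Big|.
\]
The quantity $\was{m}$ is invariant under translations and dilations. Fix a smooth $\psi\ge0$, compactly supported away from the origin, with $\sum_{\nu\in\Z}\psi(2^{-\nu}\xi)=1$ for $\xi\ne0$. The functions $m\psi(2^{-\nu}\cdot)$ are the {\em dyadic pieces} of $m$.

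\begin{theorem}\label{thm:main}
Let $m:\R^d\to\CC$ satisfy $|m|\le1$ and $\was{m}\le L$, where $L\ge1$, and let $1<p<\infty$.
\begin{enumerate}
\item If $s>d/2$, then $\norm{T_m}_{L^1\to L^{1,\infty}}\lesssim L^{d/(2s)}$.
\item If $\theta_p<s/d$, then $\norm{T_m}_{L^p\to L^p}\lesssim L^{d\theta_p/s}$.
\item If $\theta_p=s/d$, then $\norm{T_m}_{L^{p,1}\to L^{p,\infty}}\lesssim L$.
\item If $s\ge d$ and $w\in A_p$, then $\norm{T_m}_{L^p(w)\to L^p(w)}\lesssim L$.
\end{enumerate}
For parts 2 and 3, it suffices that each dyadic piece of $m$ satisfy the hypothesis.
\end{theorem}

Behind this is an estimate in the form of an entropy integral. Fix an integer $k\ge0$ and set
\[
E_m(\xi,r)=\inf_{\deg P\le k}\ \sup_{B(\xi,r)}|m-P|,
\qquad
N_m(\delta)=1+\sup_{r>0}\,r^{-d}\,|\{\xi:E_m(\xi,r)>\delta\}|.
\]
Up to constants, $N_m(\delta)$ counts disjoint balls {\em of equal radius} on which $m$ is $\delta$-far from every polynomial of degree at most $k$. Variation controls such a count for intervals of mixed lengths, which is why its fat-shattering dimension is finite. For multipliers, equal lengths are enough:

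\begin{theorem}\label{thm:entropy}
If $m$ is measurable, $|m|\le1$ and $1<p<\infty$, then
\[
\norm{T_m}_{L^1\to L^{1,\infty}}\lesssim\int_0^1\sqrt{N_m(\delta)}\dd\delta,
\qquad
\norm{T_m}_{L^p\to L^p}\lesssim\int_0^1N_m(\delta)^{\theta_p}\dd\delta.
\]
\end{theorem}

We will prove Theorem~\ref{thm:main} under the weaker hypothesis that, for some fixed $k$,
\begin{equation}\label{eq:count}
N_m(\delta)\lesssim(L/\delta)^{d/s},\qquad0<\delta\le1.
\end{equation}
In this form it contains H\"ormander's theorem \cite{Hor}, the $q$-variation theorems of Hirschman \cite{Hir} and of Coifman, Rubio de Francia and Semmes \cite{CRS}, and the Lorentz--Sobolev theorem of Grafakos and Slav\'ikov\'a \cite{GS}. We verify this in Section~\ref{sec:main}.

Weak averaging is also necessary. Call a $1$-Lipschitz function $\rho:\R^d\to[0,\infty)$ a {\em gauge}, and define its {\em width} by
\[
N(\rho)=\sup_{r>0}\,r^{-d}\,|\{\rho\le r\}|.
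\]
The next theorem determines which gauges can take the place of $|\xi|$ in Mikhlin's condition.

\begin{theorem}\label{thm:iff}
For every gauge $\rho$ and every $s>d/2$,
\[
\sup\big\{\norm{T_m}_{L^1\to L^{1,\infty}}:\ |m|\le1,\ \Lambda^s_m\le\rho^{-s}\big\}\ \asymp\ \sqrt{N(\rho)}.
\]
Thus these symbols are uniformly of weak type $(1,1)$ if and only if $1/\rho\in L^{d,\infty}$.
\end{theorem}

The closest earlier results concern the gauges $\rho=\dist(\cdot,\Xi)$. For finite $\Xi$, the bound $\sqrt{\#\Xi}$ comes from the multi-frequency Calder\'on--Zygmund decomposition of Nazarov, Oberlin and Thiele \cite{NOT}; see also \cite{Ber,Kra}. Bakas et al.\ \cite{BCD}, extending \cite{TW}, characterized the closed null sets $\Xi\subset\R$ that admit a given Orlicz endpoint estimate. For weak type $(1,1)$, only finite sets meet their criterion. Marcinkiewicz-type theorems for partitions with prescribed interval lengths appear in \cite{Len}. The new feature here is that the frequencies near which $m$ is rough may change with the scale and with the amplitude, and only their number matters. For example, the gauge
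\[
\rho(\xi)=\inf_{n\ge1}\big(|\xi-2^{-n^2}|+2^{-(n+1)^2}\big)
\]
has width at most $5$, yet it dominates no positive multiple of the distance to a finite set.

Lastly, the exponents in Theorem~\ref{thm:main} cannot be improved. Strong type is known to fail in the limiting case even for Sobolev symbols \cite{Sla}. We show that in our classes weak type fails as well.

\begin{theorem}\label{thm:sharp}
Let $0<s\le d/2$ and $1/p=1/2+s/d$. There is a continuous, compactly supported $m$ with $\was{m}<\infty$ such that:
\begin{enumerate}
\item $m$ is not of weak type $(p,p)$;
\item if $p>1$ and $1\le a,b\le\infty$, then $T_m$ maps $L^{p,a}$ to $L^{p,b}$ only when $a=1$ and $b=\infty$;
\item if $d=1$, then $m$ is $s$-H\"older, and hence has bounded $(1/s)$-variation.
\end{enumerate}
\end{theorem}

In particular, bounded $q$-variation on the line implies weak type $(1,1)$ exactly when $q<2$. We do not determine the best Orlicz substitute for $L^1$ at $s=d/2$.

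\paragraph{Notation.}
We write $|E|$ for outer Lebesgue measure, $B(\xi,r)$ for open balls, $M$ for the Hardy--Littlewood maximal operator, and $e(t)=\exp(2\pi\mathrm{i}t)$. Implied constants may depend on $d$, $k$, the exponents and the $A_p$ constant of $w$, but not on $L$ or on the gauge. We fix a smooth bump $0\le\zeta\le1$ that equals $1$ on $B(0,1/8)$ and is supported in $B(0,1/4)$. The standard facts about weights that we use can be found in \cite[Chapter 7]{Duo}.

\section{Proofs}

Let $\rho$ be a gauge of finite width. Then $\{\rho=0\}$ is null, and $N(\rho)\gtrsim1$ because $\rho(\xi)\le\rho(0)+|\xi|$. A {\em $\rho$-symbol} is a smooth function $u$ on $\{\rho>0\}$ with
\[
|\partial^\alpha u|\le\rho^{-|\alpha|}\qquad\text{for }0\le|\alpha|\le d+2.
\]

We will need a Whitney partition of unity adapted to $\rho$. For each $j\in\Z$, choose a maximal $2^{j-3}$-separated subset of $\{2^j\le\rho<2^{j+1}\}$. List all the chosen points as $c_i$, and put $r_i=\rho(c_i)$. The balls $B(c_i,r_i/8)$ cover $\{\rho>0\}$. On $B(c_i,r_i/2)$ we have $r_i/2\le\rho\le3r_i/2$, so these larger balls have bounded overlap. Dividing the functions $\zeta((\cdot-c_i)/r_i)$ by their sum gives $\phi_i\ge0$ with
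\[
\sum_i\phi_i=1\ \text{ on }\{\rho>0\},\qquad
\operatorname{supp}\phi_i\subset B(c_i,r_i/4),\qquad
|\partial^\alpha\phi_i|\lesssim\rho^{-|\alpha|}.
\]

Our first lemma splits a symbol according to amplitude. It plays the role of the step function decompositions in \cite{Hir,CRS}.

\begin{lemma}\label{lem:layers}
Suppose that $|m|\le1$ and that $N_m(\delta)<\infty$ for all $\delta>0$. Then $m=C\sum_{n\ge1}2^{-n}u_n$ almost everywhere, where $C=C(d,k)$ and $u_n$ is a $\rho_n$-symbol for a gauge with $N(\rho_n)\lesssim N_m(2^{-n})$.
\end{lemma}

\begin{proof}
With the convention $E_m(\xi,0)=0$, define for $n\ge0$
\[
\rho_n(\xi)=\sup\{r\in[0,1+|\xi|]:E_m(\xi,r)\le2^{-n}\}.
\]
The inclusion $B(\eta,r-|\xi-\eta|)\subset B(\xi,r)$ shows that $\rho_n$ is a gauge, and clearly $\rho_{n+1}\le\rho_n$. If $\rho_n(\xi)\le r$, then either $|\xi|<2r$ or $E_m(\xi,2r)>2^{-n}$. Hence $N(\rho_n)\lesssim N_m(2^{-n})$.

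Let $(\phi_i)$ be the partition adapted to $\rho_n$. Choose polynomials $P_i$ of degree at most $k$ with $|m-P_i|\le2^{1-n}$ on $B(c_i,3r_i/4)$, taking $P_i=0$ when $n=0$. For $\xi\in\operatorname{supp}\phi_i$ we have $\rho_n(\xi)\le5r_i/4$, and therefore
\begin{equation}\label{eq:local}
|m-P_i|\le2^{1-n}\quad\text{on }B(\xi,\rho_n(\xi)/4).
\end{equation}
Put $v_n=\sum_i\phi_iP_i$. Then $v_0=0$ and $|m-v_n|\le2^{1-n}$ almost everywhere, so $m=\sum_{n\ge1}(v_n-v_{n-1})$.

Let primes denote the objects at level $n-1$. On $\{\rho_n>0\}$,
\[
v_n-v_{n-1}=\sum_{i,j}\phi_i\phi'_j\,(P_i-P'_j).
\]
If $\xi$ lies in the supports of both $\phi_i$ and $\phi_j'$, then \eqref{eq:local} and $\rho_n\le\rho_{n-1}$ give $|P_i-P_j'|\le6\cdot2^{-n}$ on $B(\xi,\rho_n(\xi)/4)$. All norms on the polynomials of degree at most $k$ are equivalent, so rescaling yields
\[
|\partial^\alpha(P_i-P_j')(\xi)|\lesssim2^{-n}\rho_n(\xi)^{-|\alpha|}.
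\]
By the Leibniz rule and bounded overlap, $v_n-v_{n-1}$ obeys the same bound.
\end{proof}

Next, we estimate a single layer. Moving a smoothed copy of each bad function into the $L^2$ part of a Calder\'on--Zygmund decomposition is an idea from \cite{Fef,DM,BK}, and the duality argument that sums these copies is from \cite{HM}. The point here is the choice of smoothing: for a cube of side $1/r$, we keep just the frequencies where $\rho\lesssim r$.

We work with functions $f=(f^\nu)$ that have finitely many components, and $|f|$ denotes the Euclidean norm. An {\em operator of width $N\ge1$} is a map $Tf=(T_{u^\nu}f^\nu)_\nu$, where each $u^\nu$ is a $\rho^\nu$-symbol and $N(\rho^\nu)\le N$. No constant will depend on the number of components.

\begin{lemma}\label{lem:cz}
Let $f$ be a compactly supported dyadic step function and let $\tau>0$. There is a set $\Omega^*$, depending only on $f$ and $\tau$, with $|\Omega^*|\lesssim\norm f_1/\tau$ and the following property. For every operator $T$ of width $N$, we can write $Tf=G+H$ with
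\[
\norm G_2\lesssim\sqrt{N\tau\norm f_1},\qquad\norm H_{L^1(\R^d\setminus\Omega^*)}\lesssim\sqrt N\norm f_1.
\]
Moreover, $\norm T_{L^p\to L^p}\lesssim N^{\theta_p}$ for $1<p<\infty$.
\end{lemma}

\begin{proof}
Consider one component and suppress $\nu$. Let $a_j$ be the convolution of the indicator of $\{\rho\le3\cdot2^{j-1}\}$ with a standard mollifier supported in $B(0,2^{j-1})$. Then $a_j=1$ on $\{\rho\le2^j\}$ and $a_j=0$ on $\{\rho\ge2^{j+1}\}$. Put $\sigma_j=(a_j-a_{j-1})u$. For every $j$,
\begin{equation}\label{eq:split}
u=ua_j+\sum_{l>j}\sigma_l,
\end{equation}
with bounded convergence almost everywhere. Both $a_j$ and $\sigma_j$ are supported in a set of measure $O(N2^{jd})$, and their derivatives of order $|\alpha|\le d$ are $O(2^{-j|\alpha|})$. By Plancherel's theorem,
\begin{equation}\label{eq:kernel}
\int(1+2^j|z|)^{2d}\big(|\check a_j(z)|^2+|\check\sigma_j(z)|^2\big)\dd z\lesssim N2^{jd}.
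\end{equation}
Let $A_j$ and $U_j$ act on the $\nu$th component by the symbols $a_j^\nu$ and $\sigma_j^\nu$.

Let $Q$ range over the finitely many maximal dyadic cubes on which the mean of $|f|$ exceeds $\tau$. Denote their union by $\Omega$ and the union of the triples $3Q$ by $\Omega^*$. Put $g=f\one_{\R^d\setminus\Omega}$ and $b_Q=f\one_Q$. Then
\[
|\Omega|\le\norm f_1/\tau,\qquad\norm g_2^2\le\tau\norm f_1,\qquad\norm{b_Q}_1\le2^d\tau|Q|.
\]
Write $2^{-j(Q)}$ for the side of $Q$ and set $h_Q=A_{j(Q)}b_Q$. By \eqref{eq:split}, $Tf=G+H$ with
\[
G=T\Big(g+\sum_Qh_Q\Big),\qquad H=\sum_Q\sum_{l>j(Q)}U_lb_Q.
\]

For $l>j=j(Q)$, Minkowski's inequality, Cauchy--Schwarz and \eqref{eq:kernel} give
\begin{align*}
\norm{U_lb_Q}_{L^1(\R^d\setminus3Q)}
&\le\int_Q\int_{|z|\ge2^{-j}}\Big(\sum_\nu|\check\sigma^\nu_l(z)|^2|f^\nu(y)|^2\Big)^{1/2}\dd z\dd y\\
&\lesssim\sqrt{N2^{ld}}\,\Big(\int_{|z|\ge2^{-j}}(2^l|z|)^{-2d}\dd z\Big)^{1/2}\norm{b_Q}_1
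\lesssim\sqrt N\,2^{-(l-j)d/2}\norm{b_Q}_1.
\end{align*}
Summing over $l$ and $Q$ proves the bound for $H$.

Now let $x_Q$ be the center of $Q$ and put $W_Q(x)=(1+2^{j(Q)}|x-x_Q|)^d$. By Minkowski's inequality and \eqref{eq:kernel},
\[
\norm{W_Qh_Q}_2\lesssim\sqrt N\,|Q|^{-1/2}\norm{b_Q}_1\lesssim\sqrt N\,\tau|Q|^{1/2}.
\]
Take any $v$ with $\norm v_2=1$. Since $\int|v|^2W_Q^{-2}\lesssim|Q|\inf_QM(|v|^2)$, Cauchy--Schwarz and the weak type inequality for $M$ yield
\[
\sum_Q|\langle h_Q,v\rangle|
\lesssim\sqrt N\,\tau\int_\Omega M(|v|^2)^{1/2}
\lesssim\sqrt N\,\tau\int_0^\infty\min(|\Omega|,t^{-2})\dd t
=2\sqrt N\,\tau|\Omega|^{1/2}.
\]
Thus $\norm{\sum_Qh_Q}_2\lesssim\sqrt{N\tau\norm f_1}$. As $T$ is a contraction on $L^2$, the bound for $G$ follows.

Finally, Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
|\{|Tf|>\lambda\}|\lesssim\Big(\frac1\tau+\frac{N\tau}{\lambda^2}+\frac{\sqrt N}\lambda\Big)\norm f_1.
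\end{equation}
Taking $\tau=\lambda/\sqrt N$ and using density, we get $\norm T_{L^1\to L^{1,\infty}}\lesssim\sqrt N$. Marcinkiewicz interpolation with the $L^2$ bound proves the last claim for $p<2$, and duality proves it for $p>2$.
\end{proof}

For weights, we remove the modulations from a square function, as in \cite{RdF}, and then use a sharp function estimate, as in \cite{KW}.

\begin{lemma}\label{lem:weight}
For every $w\in A_2$ there is $\gamma\in(0,1)$, depending only on $d$ and the $A_2$ constant of $w$, such that every $\rho$-symbol $u$ satisfies $\norm{T_u}_{L^2(w)\to L^2(w)}\lesssim N(\rho)^\gamma$.
\end{lemma}

\begin{proof}
Write $N=N(\rho)$. Let $(\phi_i)$ be the partition adapted to $\rho$, and put $\tilde\phi_i=\zeta((\cdot-c_i)/(2r_i))$. This function equals $1$ on the support of $\phi_i$ and is supported in $B(c_i,r_i/2)$. By bounded overlap, each dyadic range $[2^j,2^{j+1})$ contains $r_i$ for only $O(N)$ indices $i$.

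Let $(\mu_i)$ be a finite subfamily of either $(u\phi_i)$ or $(\tilde\phi_i)$, and set $Sf=(\sum_i|T_{\mu_i}f|^2)^{1/2}$. Each sum $\sum_i\pm\mu_i$ is a bounded multiple of a $\rho$-symbol. Lemma~\ref{lem:cz} and Khintchine's inequality therefore give $\norm{Sf}_t\lesssim\sqrt N\norm f_t$ for $1<t<2$.

The function $Sf(x)$ is the Euclidean norm of $\int\kappa(x,y)f(y)\dd y$, where $\kappa_i(x,y)=e(-c_i\cdot x)\check\mu_i(x-y)$. Integration by parts gives $|\nabla_x\kappa_i(x,y)|\lesssim r_i^{d+1}(1+r_i|x-y|)^{-d-2}$. Summing the squares over $i$, we find
\[
|\nabla_x\kappa(x,y)|\lesssim\sqrt N\,|x-y|^{-d-1}.
\]
Given a ball $B$, apply the $L^t$ bound to $f\one_{2B}$ and the gradient bound to the rest of $f$. This shows that the sharp maximal function satisfies $(Sf)^\#\lesssim\sqrt N\,M(|f|^t)^{1/t}$. Choose $t>1$ with $w\in A_{2/t}$. Since the family is finite, $Sf$ is at most a multiple of $Mf$, so it lies in $L^2(w)$ whenever $f$ does. The weighted Fefferman--Stein inequality now gives $\norm{Sf}_{L^2(w)}\lesssim\sqrt N\norm f_{L^2(w)}$.

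The same holds for the weight $1/w$. Since
\[
\langle T_uf,g\rangle=\sum_i\langle T_{u\phi_i}f,T_{\tilde\phi_i}g\rangle,
\]
Cauchy--Schwarz shows that $T_u$ has norm $O(N)$ on $L^2(w)$, for every $w\in A_2$. To finish, choose $\gamma<1$ with $w^{1/\gamma}\in A_2$. Interpolation with change of measure \cite{SW58} between $L^2(w^{1/\gamma})$ and unweighted $L^2$ gives the bound $O(N^\gamma)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:entropy}}

We may assume that $N_m(\delta)<\infty$ for all $\delta>0$. Decompose $m$ by Lemma~\ref{lem:layers}. Since $N_m$ is nonincreasing,
\[
\sum_{n\ge1}2^{-n}N_m(2^{-n})^\theta\le2\int_0^1N_m(\delta)^\theta\dd\delta\qquad(\theta\ge0).
\]
The $L^p$ bound thus follows from Lemma~\ref{lem:cz} and the triangle inequality.

For the weak type bound, apply Lemma~\ref{lem:cz} to every layer with the same $\tau$. The set $\Omega^*$ is common to all layers, so we may add the functions $G$ in $L^2$ and the functions $H$ in $L^1(\R^d\setminus\Omega^*)$. This gives \eqref{eq:cheb} for $T_m$, with $\sqrt N$ replaced by $\Sigma=\sum_n2^{-n}\sqrt{N_m(2^{-n})}$. Now take $\tau=\lambda/\Sigma$.
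\hfill$\square$

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:line}}\label{sec:main}

Put $q=d/s$. With $k=\lceil s\rceil-1$ we have $E_m(\xi,r)\le r^s\Lambda^s_m(\xi)$, whence
\[
|\{\xi:E_m(\xi,r)>\delta\}|\le|\{\Lambda^s_m\ge\delta r^{-s}\}|\le(L/\delta)^qr^d.
\]
So \eqref{eq:count} holds, and from here on we use only that. Part 1 follows from Theorem~\ref{thm:entropy}.

Let $m^\nu$ be finitely many symbols that are bounded by $1$ and satisfy \eqref{eq:count}, and let $Tf=(T_{m^\nu}f^\nu)_\nu$. By Lemma~\ref{lem:layers}, $T=C\sum_n2^{-n}T_n$, where $T_n$ has width $O((2^nL)^q)$. By Lemma~\ref{lem:cz},
\begin{equation}\label{eq:layer}
\norm{T_n}_{L^t\to L^t}\lesssim(2^nL)^{q\theta_t},\qquad1<t<\infty.
\end{equation}
If $q\theta_p<1$, summing over $n$ proves part 2 for $T$.

For part 3 we use Bourgain's interpolation argument \cite{Bou}. By duality we may assume $p<2$, so that $1/p=1/2+1/q$. Fix $t\in(1,p)$, and note that $q\theta_t>1$. For any $\delta>0$, the terms with $2^{-n}\le\delta$ have total norm $O(\delta)$ on $L^2$. By \eqref{eq:layer}, the remaining terms have total norm $O(\delta(L/\delta)^{q\theta_t})$ on $L^t$. Hence, whenever $|f|\le\one_F$,
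\[
|\{|Tf|>\lambda\}|\lesssim\Big[(\delta/\lambda)^2+(\delta/\lambda)^t(L/\delta)^{qt\theta_t}\Big]|F|.
\]
Set $y=L/\lambda$ and $\delta=\lambda y^{p/2}$. Then $L/\delta=y^{p/q}$, and both terms in the bracket equal $y^p$. Thus $\norm{Tf}_{p,\infty}\lesssim L|F|^{1/p}$. Since $L^{p,\infty}$ is normable, splitting a general $f$ by the dyadic size of $|f|$ proves part 3 for $T$.

Suppose now that only the dyadic pieces $m^\nu$ of $m$ satisfy the hypothesis. Let $\Delta_\nu$ have symbol $\tilde\psi(2^{-\nu}\cdot)$, where $\tilde\psi\in C_c^\infty(\R^d\setminus\{0\})$ equals $1$ on the support of $\psi$. Then
\[
\langle T_mf,g\rangle=\sum_\nu\langle T_{m^\nu}\Delta_\nu f,\Delta_\nu g\rangle.
\]
The Littlewood--Paley square function $(\sum_\nu|\Delta_\nu f|^2)^{1/2}$ is bounded on $L^t$ for $1<t<\infty$, and hence on $L^{t,1}$ by real interpolation. Parts 2 and 3 for $T_m$ now follow from the vector-valued bounds just proved.

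In part 4 we have $q\le1$. For $w\in A_2$, Lemmas~\ref{lem:layers} and~\ref{lem:weight} give
\[
\norm{T_m}_{L^2(w)\to L^2(w)}\lesssim\sum_n2^{-n}(2^nL)^{q\gamma}\lesssim L.
\]
Rubio de Francia's extrapolation theorem extends this to all $1<p<\infty$ and $w\in A_p$.

Theorem~\ref{thm:line} is the case $d=s=1$ of parts 1 and 4.
\hfill$\square$

\paragraph{Remark.}
We check that the classical hypotheses imply \eqref{eq:count}.

(a) Suppose that $d=1$ and that $m$ has $q$-variation $V$, with $q\ge1$. Every point where $\Lambda_m^{1/q}>t$ is an endpoint of an interval $I$ whose increment exceeds $t|I|^{1/q}$ in modulus. Disjoint intervals of this kind have total length at most $(V/t)^q$. Vitali's covering lemma then gives $\norm m_{\mathrm W,1/q}\le5^{1/q}V$. Applying this to the dyadic pieces recovers the range $\theta_p<1/q$ of \cite{CRS}.

(b) Suppose that $\sup_\nu\norm{\psi\,m(2^\nu\cdot)}_{H^s}\le1$ with $s>d/2$, as in \cite{Hor}, and take $k=\lfloor s\rfloor$. Every $u\in H^s$ satisfies
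\[
\int E_u(\xi,r)^2\dd\xi\lesssim r^{2s}\norm u_{\dot H^s}^2.
\]
To see this, rescale to $r=1$ and split $u$ at frequency $1$ into a low part $u_0$ and a high part $u_1$. Then apply the Sobolev inequality $\int\sup_{B(\xi,1)}|v|^2\dd\xi\lesssim\norm v_{H^s}^2$ to $\nabla^{k+1}u_0$ and to $u_1$. Consequently, the set $\{E_m(\cdot,r)>\delta\}$ meets a shell $R\le|\xi|<2R$ with $R\ge2r$ in measure $O(\min(R^d,\delta^{-2}r^{2s}R^{d-2s}))$. The sum over dyadic $R$ is $O(\delta^{-d/s}r^d)$.

(c) The hypothesis of \cite{GS} is that $0<s<d$ and that each rescaled dyadic piece has the form $u=\mathcal G_s*h$. Here $\mathcal G_s$ is the Bessel kernel, $q=d/s$ and $\norm h_{q,1}\le1$. Take $k=\lfloor s\rfloor$. Following \cite{St81}, split $h$ along $B(\xi,2r)$ and use $|\partial^\alpha\mathcal G_s(z)|\lesssim|z|^{s-d-|\alpha|}$ to obtain
\[
E_u(\xi,r)\lesssim\norm{h\one_{B(\xi,2r)}}_{q,1}+r^sMh(\xi).
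\]
For disjoint balls $B_i$, Minkowski's inequality gives $\sum_i\norm{h\one_{B_i}}_{q,1}^q\lesssim1$. This and the maximal theorem show that each term on the right exceeds $\delta$ on a set of measure $O(\delta^{-q}r^d)$.

\subsection{Proof of Theorem~\ref{thm:iff}}

We first record two elementary bounds on the slope:
\begin{align}
&\text{if $|\partial^\alpha u|\le r^{-|\alpha|}$ on $\R^d$ for $0\le|\alpha|\le\lceil s\rceil$, then $\Lambda_u^s\lesssim r^{-s}$;}\label{eq:smooth}\\
&\text{if $u$ vanishes on $B(\xi,r)$, then $\Lambda^s_u(\xi)\le r^{-s}\sup|u|$.}\label{eq:vanish}
\end{align}
For \eqref{eq:smooth}, use the Taylor polynomial of degree $\lceil s\rceil-1$. At distance $hr$, its error is $O(h^{\lceil s\rceil})$ if $h\le1$ and $O(h^{\lceil s\rceil-1})$ if $h\ge1$. For \eqref{eq:vanish}, use $P=0$.

If $\Lambda^s_m\le\rho^{-s}$, then $\was m\le N(\rho)^{s/d}$. The upper bound is therefore part 1 of Theorem~\ref{thm:main}.

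For the lower bound, let $\xi_1,\dots,\xi_n$ be $2r$-separated points of $\{\rho\le r\}$, and consider
\[
m(\xi)=\sum_{i=1}^n\pm\,\zeta\Big(\frac{\xi-\xi_i}r\Big),
\qquad
\check m(x)=r^d\check\zeta(rx)\sum_{i=1}^n\pm\,e(\xi_i\cdot x).
\]
Then $|m|\le1$, and $m$ is supported in $\{\rho\le2r\}$. Using \eqref{eq:smooth} where $\rho\le4r$ and \eqref{eq:vanish} elsewhere, we get $\Lambda^s_m\lesssim\rho^{-s}$. So a fixed multiple of $m$ is admissible.

Choose the signs at random. For each $x$, the Paley--Zygmund inequality shows that the exponential sum has modulus at least $\sqrt n/2$ with probability bounded below. Since $\check\zeta(0)>0$, some choice of signs gives $|\check m|\gtrsim r^d\sqrt n$ on a set of measure $\gtrsim r^{-d}$. Now $\check m=T_mf$ for $\hat f=\zeta(\cdot/R)$ with $R$ large, and $\norm f_1$ does not depend on $R$. Hence $\norm{T_m}_{L^1\to L^{1,\infty}}\gtrsim\sqrt n$.

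The balls of radius $2r$ about a maximal separated subset cover $\{\rho\le r\}$. So the supremum of the possible values of $n$, over all $r$, is $\gtrsim N(\rho)$.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:sharp}}

Write $\theta=s/d=1/p-1/2$. We construct a convolution kernel on $\Z$, transfer it to $\R$, and then extend its symbol to $\R^d$.

\subsubsection{A kernel on the integers}

For an integer $x\ge0$, let $\eps(x)$ be $-1$ raised to the number of pairs of adjacent ones in the binary expansion of $x$. This is the Rudin--Shapiro sequence. It satisfies $|\sum_{0\le x<2^n}\eps(x)e(x\xi)|\le2^{(n+1)/2}$ for all $\xi$ \cite{Rud}. Directly from the definition,
\begin{equation}\label{eq:mult}
\eps(y+z)=\eps(y)\eps(z)\qquad\text{if $y\ge0$ is a multiple of $2^n$ and $0\le z<2^{n-1}$.}
\end{equation}
For an infinite set $\mathcal N$ of nonnegative integers, chosen below, define
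\[
K=\sum_{n\in\mathcal N}K_n,\qquad K_n=2^{-n/p}\,\eps\,\one_{[2^n,2^{n+1})}.
\]
Then $\norm{\hat K_n}_\infty\le4\cdot2^{-n\theta}$.

Take integers $\beta\ge2$ and $J\ge1$, and put $D=2^\beta$, $R=D^J$ and $X=\{0,\dots,R-1\}$. Our test function is
\[
F=\sum_{i=1}^JF_i,\qquad F_i=D^{i/p}\,\eps\,\one_{X\cap D^i\Z}.
\]
Note that $\norm{F_i}_p=R^{1/p}$ and $\norm{F_i}_2=D^{i\theta}\sqrt R$.

Call the pair $(n,i)$ {\em near} if $n\le\beta i-2$, and {\em far} otherwise. For a near pair, $K_n$ is supported in $[0,D^i/2)$, so \eqref{eq:mult} gives
\begin{equation}\label{eq:near}
K_n*F_i(x)=\eps(x)\,(D^i/2^n)^{1/p}\,\one\big[2^n\le(x\bmod D^i)<2^{n+1}\big],\qquad x\in X.
\end{equation}
For a far pair we use Plancherel's theorem:
\begin{equation}\label{eq:far}
\norm{K_n*F_i}_2\le4\cdot2^{-(n-\beta i)\theta}\sqrt R.
\end{equation}
All the near terms have the sign $\eps(x)$. Thus $K*F=\eps G+H$ on $X$, where $G$ is the sum of their moduli and $H$ is the sum of the far terms. Write $x=\sum_{i=1}^Jx_iD^{i-1}$ in base $D$. For uniformly random $x\in X$, the digits $x_i$ are independent and uniform.

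\medskip\noindent{\em The case $p=1$.}
Here we use the logarithmic failure of the triangle inequality in weak $L^1$ (cf.\ \cite{SW69}). Let $\mathcal N=\{0,1,2,\dots\}$ and $J=D$. If $1\le x_i<D/2$, then one of the terms \eqref{eq:near} has modulus at least $D/(x_i+1)$. Hence
\[
\frac GJ\ge\sum_{i=1}^D\frac{\one[1\le x_i<D/2]}{x_i+1}.
\]
The right side has mean $\sum_{t=2}^{D/2}1/t\ge\ln D-2$ and variance at most $\sum_{t\ge2}t^{-2}<1$. So $G\ge J(\ln D-4)$ on at least three quarters of $X$. By \eqref{eq:far}, $\norm H_2\le20J\sqrt R$, so $|H|\le40J$ on at least three quarters of $X$. It follows that
\[
|K*F|\ge J(\ln D-44)\quad\text{at $R/2$ or more points},\qquad\text{while}\quad\norm F_1\le JR.
\]
As $D$ is arbitrarily large, convolution with $K$ does not map $\ell^1$ to $\ell^{1,\infty}$.

\medskip\noindent{\em The case $p>1$.}
Fix $\beta$ so large that $\sum_{t\ge1}4\cdot2^{-(\beta t-2)\theta}\le1/20$, and let $\mathcal N=\{\beta i-2:i\ge1\}$. The pairs $(\beta i-2,i)$ give
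\[
G\ge\#\{i:D/4\le x_i<D/2\}.
\]
This count is binomial with parameters $J$ and $1/4$. So for large $J$, we have $G\ge J/5$ on at least three quarters of $X$. By \eqref{eq:far}, $\norm H_2\le J\sqrt R/20$, so $|H|\le J/10$ on at least three quarters of $X$. Therefore
\[
\norm{K*F}_{p,\infty}\gtrsim JR^{1/p}.
\]
On the other hand, $|F(y)|\lesssim D^{i/p}$, where $i\le J$ is the largest index with $D^i\mid y$. Hence $\#\{|F|>t\}\lesssim R\min(1,t^{-p})$, and this set is empty once $t$ exceeds a constant multiple of $D^{J/p}$. Thus $\norm F_{p,a}\lesssim J^{1/a}R^{1/p}$. Letting $J\to\infty$, we see that convolution with $K$ does not map $\ell^{p,a}$ to $\ell^{p,\infty}$ for any $a>1$.

Finally, $|K|=2^{-n/p}$ at $2^n$ points for infinitely many $n$. So $K=K*\one_{\{0\}}$ does not lie in $\ell^{p,b}$ for any $b<\infty$.

\subsubsection{The line}\label{sec:line}

Choose $\chi_0\in C_c^\infty(-1,1)$ whose integer translates sum to $1$. Put
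\[
\chi(\xi)=\chi_0(\xi)\frac{\pi\xi}{\sin\pi\xi},\qquad m_0=\chi\hat K.
\]
Given a finitely supported $F$ on $\Z$, let $f=\sum_yF(y)\one_{[y-1/2,y+1/2)}$, which has the same distribution as $F$. The function $u=T_{m_0}f$ satisfies $\hat u=\chi_0\hat K\hat F$, so $u=K*F$ on $\Z$.

Since $\hat u$ is supported in $[-1,1]$, Peetre's maximal inequality \cite[Lemma 2.2.3]{Gra} gives $|u(x)|\lesssim M(|u|^{1/2})(x')^2$ whenever $|x-x'|\le1$. The operator $M$ is bounded on $L^{2p,2b}$, and so
\begin{equation}\label{eq:sample}
\norm{K*F}_{\ell^{p,b}}\lesssim\norm{T_{m_0}f}_{L^{p,b}},\qquad1\le b\le\infty.
\end{equation}
Every estimate that fails for $K$ therefore fails for $m_0$.

By Bernstein's inequality, $|\hat K_n(\xi)-\hat K_n(\eta)|\lesssim2^{-n\theta}\min(1,2^n|\xi-\eta|)$. Summing over $n$ shows that $m_0$ is $\theta$-H\"older. When $d=1$ we have $\theta=s$, and \eqref{eq:vanish} then gives $\Lambda^s_{m_0}(\xi)\lesssim(1+|\xi|)^{-s}$. This proves the theorem for $d=1$.

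\subsubsection{Higher dimensions}

For $d\ge2$, write $\xi=(\xi_1,\xi')$ and define
\[
m(\xi)=\sum_{n\in\mathcal N}\chi(\xi_1)\hat K_n(\xi_1)\,\zeta(0,2^n\xi').
\]
This function is continuous and compactly supported, and $m(\xi_1,0)=m_0(\xi_1)$.

The $n$th term vanishes unless $|\xi'|\le2^{-n}$, and its derivatives of order $\alpha$ are $O(2^{-n\theta+n|\alpha|})$. Apply \eqref{eq:smooth} to each term with $2^{-n}\ge|\xi'|/2$, and \eqref{eq:vanish} to the sum of the others. Since $s>\theta$, we obtain
\[
\Lambda^s_m(\xi)\lesssim|\xi'|^{\theta-s}=|\xi'|^{-(d-1)s/d}.
\]
For large $|\xi|$, \eqref{eq:vanish} also gives $\Lambda_m^s(\xi)\lesssim|\xi|^{-s}$. Together, these bounds yield $|\{\Lambda^s_m\ge t\}|\lesssim t^{-d/s}$, so $\was m<\infty$.

Suppose that $T_m$ maps $L^{p,a}$ to $L^{p,b}$. By scaling, the symbols $m(\xi_1,t\xi')$ do so with the same norm for every $t>0$. As $t\to0$, they converge pointwise and boundedly to $m_0(\xi_1)$. Apply them to $f\otimes\one_{[0,1]^{d-1}}$, with $f$ as in Section~\ref{sec:line}. The outputs converge in $L^2$, and hence almost everywhere along a subsequence, to $T_{m_0}f\otimes\one_{[0,1]^{d-1}}$. Fatou's lemma gives $\norm{T_{m_0}f}_{p,b}\lesssim\norm f_{p,a}$. By \eqref{eq:sample}, every estimate that fails for $K$ therefore fails for $m$.
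\hfill$\square$

\paragraph{Remarks.}
Three other relaxations of our hypotheses also fail.

(a) {\em The derivative cannot replace the local slope.} The smooth function $m(\xi)=\sum_{j\ge0}\eps(j)\zeta(2^j(\xi-j))$ is bounded and has $m'\in L^{1,\infty}(\R)$. If it were an $L^p$ multiplier with $p<2$, then by de Leeuw's restriction theorem \cite{dL} its values on $\Z$ would be a multiplier on $L^p(\mathbb T)$. They are not: they send $\sum_{0\le j<2^n}e(jx)$, whose norm is $o(2^{n/2})$, to a Rudin--Shapiro polynomial, whose norm is $\asymp2^{n/2}$.

(b) {\em No slower tail suffices.} Let $\omega\ge1$ be nondecreasing and unbounded. Choose $\ell_1\le1/4$ and $\ell_{n+1}\le\ell_n/8$ with $\omega(1/\ell_n)\ge2^{n+1}$. Put
\[
m(\xi)=\sum_{n\ge1}u_n(\xi/\ell_n-3),\qquad u_n(\xi)=2^{-n/2}\chi(\xi)\sum_{0\le x<2^n}\eps(x)e(-x\xi).
\]
The proof of \eqref{eq:sample}, with $F=\one_{\{0\}}$, shows that $u_n$ has multiplier norm $\gtrsim2^{n\theta_p}$ for $p<2$. A dilate of a fixed smooth cutoff isolates each term, so $m$ is an $L^p$ multiplier only for $p=2$. Yet $m$ is bounded, $\Lambda_m\lesssim2^n/\ell_n$ on $[\ell_n,8\ell_n]$, and $\Lambda_m(\xi)\lesssim1/|\xi|$ elsewhere. The first $n$ with $2^n/\ell_n\gtrsim t$ satisfies $2^n\lesssim\omega(t)$, whence $|\{\Lambda_m\ge t\}|\lesssim\omega(t)/t$.

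(c) {\em The weighted bound needs $s\ge d$.} For $R\ge1$, the symbols $R^{-s}\zeta(\xi)e(-R\xi_1)$ have uniformly bounded $\was{\cdot}$, by \eqref{eq:smooth} and \eqref{eq:vanish}. They translate a fixed bump by $R$, so their norms on $L^p(|x|^\gamma)$ are $\gtrsim R^{\gamma/p-s}$. If $s<d$ and $p$ is large, we can choose $sp<\gamma<d(p-1)$, and then $|x|^\gamma\in A_p$.

\end{document}
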